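# Exact conditions on the weights in a weak convergence theorem for a bifunction and two relatively asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Wang and Song for an equilibrium problem and two relatively asymptotically nonexpansive mappings. The space is uniformly smooth, uniformly convex, and has Kalton's property (L). This covers the case of a weakly sequentially continuous duality mapping, as well as all $\ell^p$, $1<p<\infty$. Keeping the resolvent parameters and the weight of the current iterate away from zero, we prove weak convergence to a common solution under three conditions on the remaining weights: two series diverge, a weighted series of the asymptotic constants converges, and a pattern which we call a relay is absent. The asymptotic constants need not be summable, and the weights may tend to zero. After a normalization of the asymptotic constants, each condition is also necessary for convergence for all data, already in Hilbert spaces.

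**Keywords:** bifunction; equilibrium problem; fixed point; relatively asymptotically nonexpansive mapping; control condition; weak convergence

## 1 Introduction and preliminaries

Throughout, $E$ is a real, uniformly smooth and uniformly convex Banach space, and $C\subset E$ is nonempty, closed and convex. The equilibrium problem for $F:C\times C\to\mathbb R$ asks for $\bar x\in C$ with $F(\bar x,y)\ge0$ for all $y\in C$. Its solution set is $EP(F)$. We impose the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

The normalized duality mapping $J:E\to E^*$ is a strictly monotone bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$.

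Following Kalton [1], we say that $E$ has *property (L)* if $\|x+v_n\|-\|x+w_n\|\to0$ whenever $x\in E$, $v_n\rightharpoonup0$, $w_n\rightharpoonup0$ and $\lim\|v_n\|=\lim\|w_n\|$.

**Remark 1.1** If $J$ is weakly sequentially continuous and $v_n\rightharpoonup0$, then
$$\|x+v_n\|^2-\|v_n\|^2=2\int_0^1\langle x,J(tx+v_n)\rangle\,dt\to\|x\|^2,$$
so (L) holds. It also holds in $\ell^p$, where $\|x+v_n\|^p-\|v_n\|^p\to\|x\|^p$. For $p\ne2$, the mapping $J$ of $\ell^p$ is not weakly sequentially continuous, because $J(e_1+e_n)\rightharpoonup2^{(2-p)/p}e_1$. Here and below $\{e_n\}$ is the unit vector basis.

A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is *relatively asymptotically nonexpansive* with the sequence $0\le\mu_n\to0$ if
$$\phi(p,T^nx)\le(1+\mu_n)\phi(p,x),\qquad p\in F(T),\ x\in C,\ n\ge1,$$
and the following condition holds:

(D) if $v_k\rightharpoonup v$, $m_1<m_2<\cdots$ and $\|v_k-T^{m_k}v_k\|\to0$, then $v\in F(T)$.

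The mapping is *relatively nonexpansive* if the inequality holds with $\mu_n=0$, and $v_k\rightharpoonup v$, $\|v_k-Tv_k\|\to0$ imply $v\in F(T)$.

**Remark 1.2** Wang and Song [2] state (D) with $m_k=k$, but their proof applies it to a subsequence, that is, in the form above. Remark 2.8 shows that this form is needed.

We may replace $1+\mu_n$ by the least product $\prod_i(1+\mu_{n_i})$ with $\sum_i n_i=n$. This does not change the class of mappings, and it gives $1+\mu_{m+n}\le(1+\mu_m)(1+\mu_n)$. A sequence with this property is called *normalized*.

Let $T,S$ be relatively asymptotically nonexpansive with sequences $\{\mu_n\},\{\nu_n\}$, and let $\Phi=F(T)\cap F(S)\cap EP(F)$. We consider the iteration
$$
\begin{cases}
y_1\in E,\\
x_n\in C\ \text{ with }\ F(x_n,x)+\frac1{r_n}\langle x-x_n,Jx_n-Jy_n\rangle\ge0\quad\forall x\in C,\\
y_{n+1}=J^{-1}(\alpha_nJx_n+\beta_nJT^nx_n+\gamma_nJS^nx_n),
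\end{cases}\tag{1.1}
$$
where $\alpha_n,\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. Extending [3, 4], Wang and Song [2, Theorem 2.1] proved weak convergence when $\Phi\ne\emptyset$, $J$ is weakly sequentially continuous, $\inf r_n>0$, and
$$\sum(\mu_n+\nu_n)<\infty,\qquad\liminf\alpha_n\beta_n>0,\qquad\liminf\alpha_n\gamma_n>0.\tag{1.2}$$

Restrictions of this type go back to Schu [5]. For one nonexpansive mapping, a divergent series condition suffices (Reich [6]). For several projections or cutters in finite dimensions, it suffices that the weights of each operator have divergent sum [7, 8]. In Hilbert space, unrestricted products of projections onto three convex sets with a common point converge weakly (Dye and Reich [9]; see also Bruck [10]).

In this paper we replace (1.2) by conditions that are necessary and sufficient, retaining only $\liminf\alpha_n>0$ and $\inf r_n>0$. Divergence of $\sum\beta_n$ and $\sum\gamma_n$ turns out not to be enough, even if $\mu_n=\nu_n=0$. The obstruction is the following pattern. For an interval $I$ of integers, write $\beta(I)=\sum_{n\in I}\beta_n$ and $\gamma(I)=\sum_{n\in I}\gamma_n$.

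**Definition 1.3** The weights *admit a relay* if there is a set $\Lambda\subset\mathbb N$, containing infinitely many odd and infinitely many even numbers, with the following property. For every $M\in\mathbb N$ there are adjacent finite intervals $I_1,G_1,I_2,G_2,\dots,I_M,G_M$ in $[M,\infty)$, in this order, such that

- (a) each $G_j$ has at least $M$ elements;
- (b) $\sum_{j\text{ odd}}\gamma(I_j)+\sum_{j\text{ even}}\beta(I_j)+\sum_j(\beta(G_j)+\gamma(G_j))\le1/M$;
- (c) for $j\in\Lambda$, $j\le M$, we have $\beta(I_j)\ge M$ if $j$ is odd and $\gamma(I_j)\ge M$ if $j$ is even.

Thus $T$ and $S$ take turns, some turns are long, and the turns are separated by long gaps in which essentially only the resolvent acts.

**Remark 1.4** There is no relay in either of the following cases.

- (i) For some $K$ we have $\gamma(I)\le K(1+\beta(I))$ for all intervals $I$, or the same with $\beta,\gamma$ interchanged. This contradicts (b) and (c).
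- (ii) For some $N$ we have $\liminf_n\sum_{i=n}^{n+N}(\beta_i+\gamma_i)>0$. This contradicts (a) and (b).

For an example of a relay, concatenate the following blocks for $m=1,2,\dots$: $m$ steps with weights $(\frac12,\frac12,0)$, then $m$ steps with $(1,0,0)$, $m$ steps with $(\frac12,0,\frac12)$, and $m$ steps with $(1,0,0)$.

We need the following lemmas.

**Lemma 1.5** [3, 11] *Under* (A1)–(A4), *the set $EP(F)$ is closed and convex. For $r_n>0$, the point $x_n$ in* (1.1) *exists and is unique, and*
$$\phi(q,x_n)+\phi(x_n,y_n)\le\phi(q,y_n),\qquad q\in EP(F).$$

**Lemma 1.6** [12] *Let $K\subset E$ be nonempty, closed and convex, $x\in E$, $z=\Pi_Kx$ and $y\in K$. Then $\phi(y,z)+\phi(z,x)\le\phi(y,x)$ and $\langle z-y,Jx-Jz\rangle\ge0$.*

**Lemma 1.7** [13, 14] *For every $R>0$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that $g(\|x-y\|)\le\phi(x,y)$ and*
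$$\|tu+(1-t)v\|^2\le t\|u\|^2+(1-t)\|v\|^2-t(1-t)g(\|u-v\|)$$
*for all $t\in[0,1]$ and all $x,y\in E$, $u,v\in E^*$ of norm at most $2R$.*

**Lemma 1.8** *If $T$ is relatively asymptotically nonexpansive, then $F(T)$ is closed and convex.*

*Proof* Closedness follows from (D). Let $p=tp_1+(1-t)p_2$ with $p_1,p_2\in F(T)$ and $t\in[0,1]$. Then
$$\phi(p,T^np)=t[\phi(p_1,T^np)-\phi(p_1,p)]+(1-t)[\phi(p_2,T^np)-\phi(p_2,p)]\le O(\mu_n).$$
So $T^np\to p$, and (D) gives $p\in F(T)$. □

## 2 Main results

**Theorem 2.1** *Let $E$ be uniformly smooth and uniformly convex with property* (L), *and let $F$ satisfy* (A1)–(A4). *Let $T,S:C\to C$ be relatively asymptotically nonexpansive with sequences $\{\mu_n\},\{\nu_n\}$, and suppose that $\Phi\ne\emptyset$. Let $\{x_n\}$ be given by* (1.1), *with $\inf r_n>0$ and $\liminf\alpha_n>0$. Assume that*

- (C1) $\sum\beta_n=\sum\gamma_n=\infty$;
- (C2) $\sum(\beta_n\mu_n+\gamma_n\nu_n)<\infty$;
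- (C3) *the weights admit no relay.*

*Then $\{x_n\}$ converges weakly to some $\bar x\in\Phi$. If $J$ is weakly sequentially continuous, then $\bar x=\lim\Pi_\Phi x_n$.*

*Proof* **Step 1: basic estimates.** Put
$$\xi_n=\|JT^nx_n-Jx_n\|,\qquad\eta_n=\|JS^nx_n-Jx_n\|,\qquad\varepsilon_n=\beta_n\mu_n+\gamma_n\nu_n.$$
By Lemma 1.5 and the convexity of $\|\cdot\|^2$, for $q\in EP(F)$,
$$\phi(q,x_{n+1})+\phi(x_{n+1},y_{n+1})\le\alpha_n\phi(q,x_n)+\beta_n\phi(q,T^nx_n)+\gamma_n\phi(q,S^nx_n).\tag{2.1}$$
For $q\in\Phi$ the right side is at most $(1+\varepsilon_n)\phi(q,x_n)$. Hence $\lim\phi(q,x_n)$ exists for every $q\in\Phi$, and $x_n,y_n,T^nx_n,S^nx_n$ all have norm at most some $R$.

Take $g$ from Lemma 1.7. That lemma allows us to subtract either $\alpha_n\beta_ng(\xi_n)$ or $\alpha_n\gamma_ng(\eta_n)$ from the right side of (2.1). Summation gives
$$\sum_n\big[\beta_ng(\xi_n)+\gamma_ng(\eta_n)+\phi(x_{n+1},y_{n+1})\big]<\infty.\tag{2.2}$$
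For every $\delta>0$ there is $C_\delta$ such that
$$\xi_n\le\delta+C_\delta g(\xi_n),\qquad\eta_n\le\delta+C_\delta g(\eta_n).\tag{2.3}$$
Therefore $\|Jy_{n+1}-Jx_n\|\le\beta_n\xi_n+\gamma_n\eta_n\to0$. Also $\|x_n-y_n\|\to0$ by (2.2), and so $\|x_{n+1}-x_n\|\to0$.

Let $p$ be a weak cluster point of $\{x_n\}$. For $v\in C$, (A2) gives
$$F(v,x_n)\le r_n^{-1}\langle v-x_n,Jx_n-Jy_n\rangle\to0,$$
so $F(v,p)\le0$. With $v_t=tv+(1-t)p$ we get $0=F(v_t,v_t)\le tF(v_t,v)$, and (A3) yields $F(p,v)\ge0$. Thus every weak cluster point lies in $EP(F)$.

**Step 2: moments.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. In Steps 2–6, limits in $k$ are taken along $\mathcal U$. A *moment* is a sequence $s=(s_k)$ of positive integers with $\lim_ks_k=\infty$. Moments are identified and totally ordered modulo $\mathcal U$.

For $s\le t$, the interval $[s,t)$ has *length* $\lim_k(t_k-s_k)$ and *masses*
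$$\beta[s,t)=\lim_k\beta([s_k,t_k)),\qquad\gamma[s,t)=\lim_k\gamma([s_k,t_k)).$$
These quantities lie in $[0,\infty]$ and are finitely additive. Let $x(s)$ be the weak limit of $x_{s_k}$. The points $x(s)$ are exactly the weak cluster points of $\{x_n\}$. Put
$$\lambda_s(q)=\lim_k\phi(q,x_{s_k}),\qquad a(s)=\lim_k\|x_{s_k}-x(s)\|,\qquad\sigma(s)=\frac{\lim_k\langle x_{s_k}-x(s),Jx_{s_k}\rangle}{a(s)},$$
with $\sigma(s)=0$ if $a(s)=0$. Then $a(s)\le2R$ and $|\sigma(s)|\le R$.

The weak topology is metrizable on bounded subsets of the closed linear span of $\{x_n\}$. Hence finitely many of these limits are attained along a common subsequence, and (D) and (L) may be applied to them.

We claim that, for any two moments $s,t$,
$$\lambda_t(x(s))\le\lambda_s(x(s))\quad\Longrightarrow\quad g(\|x(s)-x(t)\|)\le4R\,(\sigma(s)-\sigma(t)).\tag{2.4}$$
Write $p=x(s)$, $a=a(s)$ and $b=a(t)$. If $a=0$, the hypothesis gives $\lambda_t(p)=0$. Then $x_{t_k}\to p$, and both sides of the conclusion vanish.

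Let $a>0$. Put $w_k=p+\frac ab(x_{t_k}-x(t))$ if $b>0$, and $w_k=x_{s_k}$ if $b=0$. Then $w_k\rightharpoonup p$ and $\lim\langle w_k-p,Jx_{t_k}\rangle=a\sigma(t)$. By (L), $\lim\|w_k\|^2=\lim\|x_{s_k}\|^2=:A$. Consequently
$$\lim\phi(w_k,x_{t_k})=A-\|p\|^2+\lambda_t(p)-2a\sigma(t),$$
$$0=\lim\phi(x_{s_k},x_{s_k})=A-\|p\|^2+\lambda_s(p)-2a\sigma(s).$$
Subtracting, we obtain $\lim\phi(w_k,x_{t_k})\le2a(\sigma(s)-\sigma(t))$. Lemma 1.7 and the weak lower semicontinuity of the norm now give (2.4).

If $x(t)\in\Phi$, then $\lambda_s(x(t))=\lambda_t(x(t))$ for all $s$, by Step 1. Applying (2.4) in both directions, we find that
$$\lambda_t(x(s))\le\lambda_s(x(s)),\quad x(t)\in\Phi\quad\Longrightarrow\quad x(s)=x(t).\tag{2.5}$$
In particular, $\Phi$ contains at most one weak cluster point. It remains to show that all of them lie in $\Phi$.

**Step 3: three kinds of intervals.** We first observe that
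$$\beta[s,t)>0\quad\Longrightarrow\quad x(u)\in F(T)\ \text{ for some }u\in[s,t),\tag{2.6}$$
and likewise for $\gamma$ and $S$. Indeed, let $u_k$ minimize $\xi_n$ on $[s_k,t_k)$. Then $g(\xi_{u_k})\beta([s_k,t_k))\to0$ by (2.2). Hence $\|T^{u_k}x_{u_k}-x_{u_k}\|\to0$, and (D) applies.

Call $[s,t)$

- *mixed* if both masses are positive;
- *tame* if at least one mass is finite;
- *anchored* if $x(s)\in F(T)$ or $\beta[s,t)<\infty$, and also $x(s)\in F(S)$ or $\gamma[s,t)<\infty$.

Since $\|x_{n+1}-x_n\|\to0$, (2.6) shows that
$$[s,t)\text{ mixed and of finite length}\quad\Longrightarrow\quad x(s)\in\Phi.\tag{2.7}$$

Next we show that
$$[s,t)\text{ anchored}\quad\Longrightarrow\quad\lambda_t(x(s))\le\lambda_s(x(s)).\tag{2.8}$$
Sum (2.1) over $[s_k,t_k)$ with $q=x(s)\in EP(F)$. The term $\beta_n[\phi(q,T^nx_n)-\phi(q,x_n)]$ is at most a constant times $\beta_n\xi_n$. If $q\in F(T)$, it is also at most a constant times $\beta_n\mu_n$. The sums of $\beta_n\mu_n$ over $[s_k,t_k)$ tend to zero by (C2). If $\beta[s,t)<\infty$, the sums of $\beta_n\xi_n$ tend to zero by (2.2) and (2.3). The terms involving $S$ are treated in the same way, and (2.8) follows.

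Every tame interval is a union of two adjacent anchored intervals. This is clear if both masses are finite. Suppose, say, that $\beta[s,t)=\infty$ and $\gamma[s,t)<\infty$. Choose $s'\le t$ with $1\le\beta[s,s')\le2$, and take $u\in[s,s')$ from (2.6). Then $[s,u)$ and $[u,t)$ are anchored.

Combining this with (2.4), (2.5) and (2.8), we obtain for every tame $[s,t)$
$$g\big(\tfrac12\|x(s)-x(t)\|\big)\le4R(\sigma(s)-\sigma(t)),\qquad x(t)\in\Phi\Rightarrow x(s)\in\Phi.\tag{2.9}$$

**Step 4.** *If $x(s)\notin\Phi$, then there is $N$ such that no anchored interval $[s,t)$ contains $N$ disjoint mixed intervals.*

Suppose that for each $N$ there is such an interval $[s,t)$. It is tame, because $x(s)\notin\Phi$. By (2.9), $\sigma$ is nonincreasing on $[s,t]$, so it drops by at most $2R/N$ on one of the $N$ mixed intervals. By (2.6), that interval contains moments $u^N,v^N$ with $x(u^N)\in F(T)$ and $x(v^N)\in F(S)$. By (2.9), $\|x(u^N)-x(v^N)\|\to0$ as $N\to\infty$.

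Put $q=x(s)$. Since $[s,u^N)$ is anchored, $\lambda_{u^N}(q)\le\lambda_s(q)$. Choose $m_N\ge N$ such that $\phi(q,x_{m_N})\le\lambda_s(q)+1/N$ and $x_{m_N}$ is within $1/N$ of $x(u^N)$ in a fixed metric for the weak topology. For the moment $m=(m_N)$, the point $x(m)$ is the weak limit of both $x(u^N)$ and $x(v^N)$. So $x(m)\in\Phi$ by Lemma 1.8. Also $\lambda_m(q)\le\lambda_s(q)$. Now (2.5) gives $q\in\Phi$, a contradiction.

**Step 5: a partition.** Suppose that $x(s^0)\notin\Phi$ for some moment $s^0$. We shall construct a relay.

Using (C1), let $s^{i+1}_k$ be the least integer for which both weights have sum at least $1$ on $[s^i_k,s^{i+1}_k)$. One of the two sums is less than $2$, so $[s^i,s^{i+1})$ is tame and mixed. By (2.9),
$$x(u)\notin\Phi\quad\text{whenever }s^0\le u\le s^i\text{ for some }i.\tag{2.10}$$

We claim that each $[s^i,s^{i+1})$ is a finite union of adjacent intervals that are not mixed. It suffices to treat an anchored subinterval $[s,t)$. Take $N$ from Step 4. Let $\delta_k$ be the largest number such that $[s_k,t_k)$ can be cut into $N$ possibly empty intervals, on each of which both weights have sum at least $\delta_k$. By Step 4, $\lim_k\delta_k=0$.

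Now cut $[s_k,t_k)$ from the left, closing a piece as soon as both sums exceed $\delta_k$. Fewer than $N$ pieces are closed. Split off the last index of each closed piece, and add empty intervals if necessary. This gives $2N$ intervals, each of which is a singleton or has one sum at most $\delta_k$. The corresponding $2N$ intervals of moments are not mixed; for singletons this follows from (2.7) and (2.10). The claim is proved.

After merging neighbours and discarding an initial part, we have adjacent intervals $\tilde I_1,\tilde I_2,\dots$ such that
$$\beta(\tilde I_j)>0=\gamma(\tilde I_j)\quad(j\text{ odd}),\qquad\gamma(\tilde I_j)>0=\beta(\tilde I_j)\quad(j\text{ even}).$$

**Step 6: the relay.** For $N\in\mathbb N$, consider the last $N$ indices of $\tilde I_j$ and the first $N$ indices of $\tilde I_{j+1}$, taking the whole interval if it is shorter. By (2.7) and (2.10), one of these two parts has both masses zero. By monotonicity in $N$, the same side works for every $N$. Say it is $\tilde I_j$; the other case is symmetric. Then $\tilde I_j$ has infinite length, since it has a positive mass.

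Let $N_k$ be the largest $N$, not exceeding the length of the $k$th coordinate of $\tilde I_j$, such that $\beta_n+\gamma_n$ has sum at most $1/N$ on the last $N$ indices of that coordinate. Then $\lim_kN_k=\infty$. This produces an interval $G_j$ of infinite length and zero masses, with one end at the common endpoint of $\tilde I_j$ and $\tilde I_{j+1}$.

The intervals $G_{j-1}$ and $G_j$ do not overlap, because $\tilde I_j$ has a positive mass. Let $I_j$ be the interval between them, with $I_1$ beginning where $\tilde I_1$ begins. Then $I_j$ has the same masses as $\tilde I_j$.

Let $\Lambda$ be the set of $j$ for which $I_j$ has an infinite mass. Suppose that $\Lambda$ contains only finitely many even numbers. Take a larger odd $j$, and $u\in I_j$ with $x(u)\in F(T)$. For the right endpoint $t$ of any later $I_l$, the interval $[u,t)$ is anchored. These intervals contain arbitrarily many disjoint mixed intervals, which contradicts Step 4 and (2.10). By symmetry, $\Lambda$ also contains infinitely many odd numbers.

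For each $M$, the $k$th coordinates of $I_1,G_1,\dots,I_M,G_M$ satisfy Definition 1.3 for all $k$ in some member of $\mathcal U$. This contradicts (C3). Hence $x_n\rightharpoonup\bar x\in\Phi$.

**Step 7: the limit.** This step follows [2, 3]. Put $z_n=\Pi_\Phi x_n$. For $m\ge n$, Lemma 1.6 and Step 1 give
$$\phi(z_n,z_m)+\phi(z_m,x_m)\le\phi(z_n,x_n)\prod_{i\ge n}(1+\varepsilon_i).$$
It follows that $\phi(z_n,x_n)$ converges, and then, by Lemma 1.7, that $\{z_n\}$ is a Cauchy sequence. Let $z$ be its limit. If $J$ is weakly sequentially continuous, then $\langle z_n-\bar x,Jx_n-Jz_n\rangle\ge0$ yields $\langle z-\bar x,J\bar x-Jz\rangle\ge0$. Hence $z=\bar x$. □

**Remark 2.2** By Remarks 1.1 and 1.4, Theorem 2.1 contains [2, Theorem 2.1]. It also applies to mappings with arbitrarily slowly decaying constants. Given null sequences $\{\mu_n\},\{\nu_n\}$, choose $1=n_1<n_2<\cdots$ with $\mu_n+\nu_n\le2^{-i}$ for $n\ge n_i$, $i\ge2$. Put
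$$\beta_n=\gamma_n=\frac1{3(n_{i+1}-n_i)},\qquad n_i\le n<n_{i+1}.$$
Then (C1)–(C3) hold. The single choice $\beta_n=\gamma_n=1/(3n)$ works whenever $\mu_n+\nu_n=O((\log n)^{-2})$.

Taking $S=T$ and $\beta_n=\gamma_n$ gives the following extension of [2, Corollary 2.3].

**Corollary 2.3** *Let $E,C,F,T$ and $\{r_n\}$ be as in Theorem 2.1, with $F(T)\cap EP(F)\ne\emptyset$. Replace the last line of* (1.1) *by $y_{n+1}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT^nx_n)$. If*
$$\liminf\alpha_n>0,\qquad\sum(1-\alpha_n)=\infty,\qquad\sum(1-\alpha_n)\mu_n<\infty,$$
*then $\{x_n\}$ converges weakly to a point of $F(T)\cap EP(F)$.*

**Remark 2.4** Suppose that $\{\beta_n\}$ is nonincreasing and all $T^n$ are $L$-Lipschitz. Then (D) may be replaced by the classical requirement that $v_k\rightharpoonup v$ and $\|v_k-Tv_k\|\to0$ imply $v\in F(T)$. The same holds for $S$ and $\{\gamma_n\}$.

Indeed, (D) was used only in Lemma 1.8, where continuity suffices, and in (2.6). Now $\sum\beta_{n+1}(g(\xi_n)+g(\xi_{n+1}))<\infty$, and the shifted sequence $\{\beta_{n+1}\}$ has the same masses as $\{\beta_n\}$. So $u$ can be chosen with $\xi_{u_k}+\xi_{u_k+1}\to0$. It remains to use, with $n=u_k$,
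$$\|Tx_n-x_n\|\le L\|x_n-T^nx_n\|+(L+1)\|x_{n+1}-x_n\|+\|T^{n+1}x_{n+1}-x_{n+1}\|.$$

We turn to the necessity of (C1)–(C3). It concerns convergence for all data: the space, the mappings and the parameters $r_n$ are chosen to suit the weights, and the mappings need not be continuous.

**Theorem 2.5** *Let weights $\alpha_n,\beta_n,\gamma_n$ and normalized null sequences $\{\mu_n\},\{\nu_n\}$ be given, and suppose that one of* (C1)–(C3) *fails. Then there are*

- *a Hilbert space $E=C$ and a bifunction $F(x,y)=f(y)-f(x)$, with $f$ continuous and convex,*
- *relatively asymptotically nonexpansive mappings $T,S$ with the sequences $\{\mu_n\},\{\nu_n\}$, such that $\Phi\ne\emptyset$,*
- *parameters $r_n\ge1$ and a point $y_1$,*

*for which $\{x_n\}$ does not converge weakly to a point of $\Phi$. If* (C3) *fails, one can arrange that $T,S$ are also relatively nonexpansive and that $\{x_n\}$ is bounded and has two distinct weak cluster points.*

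The case of (C3) requires two lemmas. Put $c(j)=1$ for odd $j$ and $c(j)=2$ for even $j$. For a cone $K$ in a Hilbert space, let $K^*=\{d:\langle d,v\rangle\ge0\ \forall v\in K\}$.

The first lemma starts from the Gaussian curve with harmonic mesh, which Bauschke and Tung [15] used to construct firmly nonexpansive iterations that do not converge in norm. The slow rotation through an orthonormal sequence, used later, is the device of Hundal [16]; see also [17].

**Lemma 2.6** *Let $\Lambda\subset\mathbb N$ contain $1$, infinitely many odd numbers and infinitely many even numbers. There are bounded sequences $\{p_j\},\{q_j\}$ in a Hilbert space $H_0$ with the following properties, where $K_i$ is the closed convex cone generated by $\{p_j,q_j:c(j)=i\}$ and $d_j=p_{j+1}-q_j$:*

- (i) *$p_1=0$, $p_j\rightharpoonup0$, and $q_j=p_j$ for $j\notin\Lambda$;*
- (ii) *$q_j-p_j\in K_{c(j)}^*$, $d_j\in K_1^*\cap K_2^*$, and $\langle q_1,d_j\rangle>0$;*
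- (iii) *$K_1^*+K_2^*$ is dense in $H_0$.*

*Proof* Let $w(s)\in L^2(\mathbb R)$ be translates of a Gaussian with $\langle w(s),w(t)\rangle=e^{-(s-t)^2}$. Put
$$s_l=\sum_{i\le l}\frac1i,\qquad u_l=\exp\Big(\sum_{i<l}\frac4{i^2}\Big)w(s_l).$$
The sequence $\{u_l\}$ is bounded and weakly null, $\|u_1\|=1$, and all inner products $\langle u_m,u_l\rangle$ are positive. The ratio
$$\frac{\langle u_m,u_{l+1}\rangle}{\langle u_m,u_l\rangle}=\exp\Big(\frac4{l^2}+(s_m-s_l)^2-(s_m-s_{l+1})^2\Big)$$
exceeds $1$ for $m=l-1,l$, and is at least $e^{4/l^2}$ for $m>l$. Also $\langle u_m,u_l\rangle\ge\langle u_m,u_1\rangle$ for $m\ge l$. Hence there is $\delta_l>0$ such that $b_l=u_{l+1}-u_l-\delta_lu_1$ satisfies
$$\langle u_m,b_l\rangle>0\qquad(m\ge l-1).\tag{2.11}$$

Let $H_0=L^2(\mathbb R)\oplus\ell^2$, with elements $v=(v',v'')$. We divide the indices $j$ into successive finite intervals, called periods. At the same time we construct vectors $\zeta_l\in\operatorname{span}\{e_i:i\le l-2\}$, starting with $\zeta_1=\zeta_2=0$. The vectors $\zeta_1,\dots,\zeta_{l+1}$ will be known before period $l$ is constructed. By (2.11), the open set
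$$W_l=\{v:\ \langle v',u_1\rangle>\|v''\|,\ \ \langle v',b_i\rangle>|\langle v'',\zeta_i\rangle|\ \text{ for }i\le l+1\}$$
contains the segment $\Sigma_l=[u_l,u_{l+1}]\times\{0\}$.

Choose a large integer $L_l$. Let period $l$ be long enough to contain $2L_l$ *selected* elements of $\Lambda$, alternately odd and even and beginning with an odd one. Let $N_l$ be its length. Then choose $\epsilon_l>0$ with $\epsilon_l\le\epsilon_{l-1}$, where $\epsilon_0=1$, and with $2N_l\epsilon_l\le\delta_l$.

At the first index $j$ of the period put $p_j=(u_l,(-1)^{j+1}\epsilon_le_l)$. For selected $j$ put
$$q_j=p_j+\frac1{2L_l}\big(u_{l+1}-u_l-2N_l\epsilon_lu_1,\ (-1)^{j+1}\zeta_l\big),$$
and otherwise put $q_j=p_j$. Finally, put
$$p_{j+1}=q_j+\big(2\epsilon_lu_1,\ (-1)^j(\epsilon_le_l+\epsilon_{l'}e_{l'})\big),$$
where $l'$ is the period of $j+1$. At the end of the period this agrees with the prescribed first point of period $l+1$.

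If $j$ belongs to period $l$ and $v\in\{p_j,q_j\}$, then $v'$ is within $2N_l\epsilon_l$ of $[u_l,u_{l+1}]$, and
$$v''=(-1)^{j+1}\epsilon_le_l+\tau\zeta_l,\qquad\tau\in\{0,1/(2L_l)\}.\tag{2.12}$$
Taking first $L_l$ large and then $\epsilon_l$ small, we ensure that these points lie in $W_l$ and within $1/l$ of $\Sigma_l$.

Next choose $\zeta_{l+2}=\sum_{m\le l}\kappa_me_m$ so that
$$(-1)^{j+1}\langle v'',\zeta_{l+2}\rangle\ge|\langle v',b_{l+2}\rangle|\tag{2.13}$$
for all $v\in\{p_j,q_j\}$ with $j$ in the first $l$ periods. This is possible: by (2.12), for $j$ in period $m$ the left side is $\epsilon_m\kappa_m$ plus terms involving only $\kappa_1,\dots,\kappa_{m-2}$. So we may take $\kappa_1,\kappa_2,\dots$ successively large. This completes the induction, and clearly $p_j\rightharpoonup0$.

Every constructed point $v$ satisfies $\langle v',u_1\rangle>\|v''\|$. Since $d_j=(2\epsilon_lu_1,d'')$ with $\|d''\|\le2\epsilon_l$, we have $\langle v,d_j\rangle>0$. Similarly, $\langle v,p_1\rangle>0$.

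Let $j$ be selected in period $l$, and let $v\in\{p_i,q_i\}$ with $c(i)=c(j)$. Then
$$2L_l\langle v,q_j-p_j\rangle\ge\langle v',b_l\rangle+(-1)^{j+1}\langle v'',\zeta_l\rangle\ge0.$$
The last inequality follows from (2.13) if the period $m$ of $i$ is at most $l-2$, and from $v\in W_m$ otherwise. Now redefine $p_1=0$. Since $q_1$ is the sum of the old $p_1$ and the old $q_1-p_1$, it belongs to $K_1^*$. Thus (i) and (ii) hold.

If $y\in K_1\cap K_2$, then $\langle p_1,y\rangle,\langle q_1,y\rangle,\langle p_2,y\rangle,\dots$ is nondecreasing by (ii). It starts at $0$, and $\langle p_j,y\rangle\to0$, so it vanishes identically. Hence $y=0$. Therefore $(K_1^*+K_2^*)^*=K_1\cap K_2=\{0\}$, which gives (iii). □

The second lemma converts a suitable sequence into an orbit of (1.1).

**Lemma 2.7** *Let $H=H_0\oplus H_1$ be a Hilbert space, let $Q$ be the orthogonal projection onto $H_0$, and let $K_1,K_2\subset H_0$ be closed convex cones. Let $x_n,y_n,t^1_n,t^2_n$ be bounded sequences in $H$ with $y_{n+1}=\alpha_nx_n+\beta_nt_n^1+\gamma_nt_n^2$. Assume, for $i=1,2$:*

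- (R1) *$\langle x_n,x_n-y_n\rangle=0$, and $\langle x_m,x_n-y_n\rangle\ge0$ for $m>n$;*
- (R2) *$\|t_n^i\|\le\|x_n\|$, $\|Qt_n^i\|^2\le\|x_n\|^2-1$, and $Q(t_n^i-x_n)\in K_i^*$;*
- (R3) *if $x_n\rightharpoonup p$ and $\|t_n^i-x_n\|\to0$ along a subsequence, then $p\in K_i$.*

*Then $\hat x_n=(x_n,0,4^{-n})$ is an orbit of* (1.1) *in $E=C=H\oplus\ell^2\oplus\mathbb R$. Here $r_n\ge1$, $F(x,y)=f(y)-f(x)$ with $f$ convex and Lipschitz, $T,S$ are relatively nonexpansive and satisfy* (D), *and $0\in\Phi$.*

*Proof* Put $h_n=4^{-n}$ and $\tau_n=(\|x_n\|^2-\|Qt^1_n\|^2)^{1/2}\ge1$. Define the $n$th chain by
$$z_{n,0}=\hat x_n,\qquad z_{n,j}=(Qt_n^1,\tau_ne_j,h_n)\quad(0<j<n),\qquad z_{n,n}=(t_n^1,0,h_n/2).$$
All these points are distinct and lie outside $K=K_1\times\{0\}\times\{0\}$. Put $Tz_{n,j}=z_{n,j+1}$ for $j<n$. At every other point let $T$ be the metric projection onto $K$. Then $F(T)=K$. Along a chain, the norm does not increase and the inner product with any $q\in K$ does not decrease. So $\|Tv-q\|\le\|v-q\|$ for all $v\in E$ and $q\in K$.

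Two distinct points of a chain are at distance at least $1$, except possibly its two ends. Thus, for $m\ge1$,
$$\|T^mv-v\|<1\quad\Longrightarrow\quad T^mv\in K\ \text{ or }\ v=\hat x_m.\tag{2.14}$$
Together with (R3) this gives (D). With $m=1$, since $T\hat x_1\ne\hat x_1$, it shows that $T$ is relatively nonexpansive. Define $S$ in the same way from $t_n^2$ and $K_2$.

Let $\hat y_1=(y_1,0,2h_1)$ and $\hat y_{n+1}=\alpha_n\hat x_n+\beta_nT^n\hat x_n+\gamma_nS^n\hat x_n$. Then $\hat y_n-\hat x_n=(y_n-x_n,0,h_n')$ with $h_n'\ge h_n$. By (R1), the affine function
$$\ell_n(v)=h_n^2/2+\langle v-\hat x_n,\hat y_n-\hat x_n\rangle$$
is nonpositive at $0$ and at every $\hat x_m$ with $m>n$. Choose $r_n\ge1$ successively so that $\ell_n(\hat x_m)/r_n\le h_m^2/(2r_m)$ for $m<n$, and put
$$f=\max\{0,\ \sup\nolimits_n\ell_n/r_n\}.$$
This function is convex and Lipschitz, and $f(0)=0=\min f$. Moreover, $f(\hat x_n)=\ell_n(\hat x_n)/r_n$. Hence $f(v)-f(\hat x_n)\ge r_n^{-1}\langle v-\hat x_n,\hat y_n-\hat x_n\rangle$ for all $v$, which is the resolvent inequality in (1.1). □

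*Proof of Theorem 2.5* **Failure of (C1).** Say $\sum\beta_n<\infty$. Take $E=\mathbb R$, $f=0$, $Tx=x/2$, $S=I$ and $y_1=1$. Then $\Phi=\{0\}$, whereas $x_{n+1}=(1-\beta_n(1-2^{-n}))x_n$ has a positive limit.

**Failure of (C2).** Say $\sum\beta_n\mu_n=\infty$. Put $k_0=1$ and $k_n=(1+\mu_n)^{1/2}$. Starting from $a_1=h_1=1$, define
$$a_{n+1}=(1+\beta_n(k_n-1))a_n,\qquad h_{n+1}=\tfrac12(1-\beta_n/4)h_n.$$
Then $a_n\to\infty$. In $E=\mathbb R^2$, the points $z_{n,j}=(k_ja_n,(1-\frac j{4n})h_n)$, $0\le j\le n$, have distinct positive second coordinates. Put $Tz_{n,j}=z_{n,j+1}$ for $j<n$, and $T=0$ elsewhere.

Then $F(T)=\{0\}$, and $\|T^mv\|\le k_m\|v\|$ because $k_{j+m}\le k_jk_m$. A bounded set contains only finitely many $z_{n,j}$, so $T^m$ vanishes on it for large $m$. This gives (D). Take $S=I$, $f(a,h)=h^2/2$, $r_n=1$ and $y_1=(1,2)$. Then $\Phi=\{0\}$, and $x_n=(a_n,h_n)$ is unbounded.

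**Failure of (C3).** After discarding an even number of initial pairs $I_j,G_j$ and relabelling, we may assume that $1\in\Lambda$. Take $H_0,p_j,q_j,d_j,K_i$ from Lemma 2.6, and let $H_1=\ell^2$. We construct sequences satisfying (R1)–(R3) in successive rounds $k=1,2,\dots$.

*The route in $H_0$.* The sets
$$U_k=\{v\in H_0:\langle v,d_j\rangle>0\text{ for }j\le k\}$$
are open, convex and decreasing. They contain the positive multiples of $q_1$, and $U_k+K_i\subset U_k$. Round $k$ starts at a point $a_k\in U_k$ with $\|a_k\|\le1/k$; for $a_1$ take a small positive multiple of $q_1$. Its route first passes through
$$a_k+p_1,\ a_k+q_1,\ a_k+p_2,\ \dots,\ a_k+q_k,\ a_k+p_{k+1}.$$
By Lemma 2.6(iii), there are $\Delta_i\in K_i^*$ such that $a_{k+1}=a_k+p_{k+1}+\Delta_1+\Delta_2$ lies in $U_{k+1}$ and has norm at most $1/(k+1)$. The route continues to $a_{k+1}$ along $2L$ edges, alternately $\Delta_1/L$ and $\Delta_2/L$. Take $L$ so large that this part lies in $U_k$ and within $1/k$ of the segment $[a_k+p_{k+1},a_{k+1}]$. The whole route of round $k$ then lies in $U_k$, and all routes lie in one ball $\{\|v\|\le B\}$.

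Choose $k<j_1<\dots<j_{2L}$ in $\Lambda$, alternately odd and even, with $j_1$ odd. For a large $M\ge j_{2L}$, exceeding all indices $n$ used earlier, take $I_1,G_1,\dots,I_M,G_M$ from Definition 1.3. Call their union the $k$th *stretch*. Assign the edges of the route as follows:

- for $j\le k$, assign $q_j-p_j$ to $I_j$ and $d_j$ to $G_j$;
- for $l\le2L$, assign $\Delta_{c(j_l)}/L$ to $I_{j_l}$;
- assign $0$ to all other intervals.

The edge assigned to $I_j$ belongs to $K_{c(j)}^*$, and it is nonzero only if $j\in\Lambda$. The number and the sizes of the nonzero edges do not depend on $M$.

*The sequences.* For integers $l\ge1$ and $\theta\in[l,l+1]$, let
$$\omega(\theta)=\cos\tfrac{\pi(\theta-l)}2\,e_l+\sin\tfrac{\pi(\theta-l)}2\,e_{l+1}.$$
We shall have $x_n=(v_n,\rho_n\omega(\theta_n))$, with $v_n$ moving along the routes, $\rho_n>0$ and $\theta_n$ nondecreasing. Start with $y_1=x_1$, $v_1=a_1$, $\theta_1=1$ and $\|x_1\|^2=B^2+5$. The norms $\|x_n\|$ will be nonincreasing with $\|x_n\|^2\ge B^2+4$, so that $\rho_n\ge2$.

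Outside the stretches, put $t_n^1=t_n^2=x_n$. Within a stretch, call $i\in\{1,2\}$ *active* at $n$ if $n\in I_j$ with $c(j)=i$, and *stray* otherwise. For stray $i$ put $t_n^i=(v_n,0)$.

For active $i$, let $\Delta$ be the edge assigned to $I_j$. If $\Delta=0$, put $t_n^i=x_n$. Otherwise let $W\ge M$ be $\beta(I_j)$ if $i=1$ and $\gamma(I_j)$ if $i=2$, and put
$$t_n^i=(v_n+\Delta/W,\ \rho'\omega(\theta_n)),$$
where $\rho'>0$ is determined by $\|t_n^i\|=\|x_n\|$. For large $M$ we have $\rho'\ge1$ and $\|t_n^i-x_n\|=O(1/W)$. Here and below, the implied constants may depend on $k$ but not on $M$.

These choices determine $y_{n+1}$. Put $x_{n+1}=y_{n+1}$, except in the first $2N$ steps of each gap $G_j$ with $j\le k$, where $N=\lfloor M/2\rfloor$. In those steps $y_{n+1}=(v_n,\alpha_n\rho_n\omega(\theta_n))$, and we proceed as follows.

1. In the first $N$ steps, put $v_{n+1}=v_n+d_j/N$ and $\theta_{n+1}=\theta_n$. Let $\rho_{n+1}$ be the larger root of
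$$\rho(\alpha_n\rho_n-\rho)=\langle v_{n+1},d_j\rangle/N.$$
The right side is nonnegative and $O(1/N)$, and $\alpha_n\ge1-1/M$. So for large $M$ the root exists, and $0\le\alpha_n\rho_n-\rho_{n+1}=O(1/N)$.
2. In the next $N$ steps, put $v_{n+1}=v_n$, $\theta_{n+1}=\theta_n+1/N$ and $\rho_{n+1}=\alpha_n\rho_n\cos\frac\pi{2N}$.

In both cases $x_{n+1}\perp x_{n+1}-y_{n+1}$ and $\|x_{n+1}-y_{n+1}\|=O(1/N)$. On each interval, $v_n$ traverses exactly the assigned edge.

The norm never increases. We estimate the loss of $\|x_n\|^2$ in round $k$.

- Stray terms cost $O(1/M)$ in total, by Definition 1.3(b).
- An active term with weight $w$ costs at most $w\|t_n^i-x_n\|^2$. This sums to $O(1/W)$ on each interval with a nonzero edge.
- The steps of types 1 and 2 cost a further $O(1/N)$ on each of the $k$ gaps.

So $M$ can be chosen to make the total loss at most $2^{-k}$. By induction on $n$, the bound $\|x_n\|^2\ge B^2+4$ is preserved and the construction is well defined. Condition (R2) holds by construction.

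*Verification of* (R1). Only the steps of types 1 and 2 need attention. Put $z=x_{n+1}-y_{n+1}$. We know that $\langle x_{n+1},z\rangle=0$.

In a step of type 2, $z$ is a positive multiple of $(0,-\sin\psi\,e_l+\cos\psi\,e_{l+1})$, where $\psi=\pi(\theta_{n+1}-l)/2\in(0,\pi/2]$. This vector has nonnegative inner product with $(v,\rho\,\omega(\theta))$ for all $v\in H_0$, $\rho\ge0$ and $\theta\ge\theta_{n+1}$.

In a step of type 1, $\theta_n=l$ is an integer and $z=(d_j/N,-\kappa e_l)$ with $\kappa\ge0$. Thus
$$\langle x_m,z\rangle=\langle v_m,d_j\rangle/N-\kappa\rho_m\langle\omega(\theta_m),e_l\rangle.$$
This vanishes at $m=n+1$ and is nondecreasing in $m$ until the $2N$ steps are completed. From then on the last term is zero, and the first is positive because $v_m\in U_k$.

*Verification of* (R3). Since $\theta_n\to\infty$, the $H_1$-component of $x_n$ is weakly null. Suppose that $\|t_n^i-x_n\|\to0$ along a subsequence. As $\rho_n\ge2$, eventually $i$ is not stray along it. For each remaining $n$ there are three possibilities:

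- $n$ lies outside the stretches, and $v_n$ is one of the points $a_k$;
- $n\in I_j$ in round $k$, with $j\le k$ and $c(j)=i$, and then $v_n\in a_k+K_i$;
- $n\in I_j$ in round $k$, with $j>k$, and then $v_n$ is within $1/k$ of $[a_k+p_{k+1},a_{k+1}]$.

Since $a_k\to0$ and $p_k\rightharpoonup0$, every weak cluster point of the subsequence belongs to $K_i$.

Finally, $v_n$ takes the values $a_k$ and $a_k+q_1$ in every round, and $q_1\ne0$. So $\{x_n\}$ has two distinct weak cluster points, and Lemma 2.7 completes the proof. □

**Remark 2.8** Condition (D) cannot be restricted to $m_k=k$, even under (1.2). In Lemma 2.7 take $H_0=\{0\}$, $H_1=\mathbb R^2$, all weights equal to $1/3$, and $x_n=y_n$. Let $t_n^1=t_n^2$ be $x_n$ rotated through the angle $1/n$. If $\|x_1\|$ is large, then (R1) and (R2) hold and $\inf\|x_n\|\ge1$. The sequence $\{x_n\}$ circles the origin indefinitely and does not converge. Condition (R3) was used only to obtain (D). By (2.14) and the nonconvergence of $\{x_n\}$, the resulting mappings still satisfy (D) with $m_k=k$.
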